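# A SHORT PROOF OF STRONG CONVERGENCE OF AN INERTIAL PROJECTION METHOD FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thang and Tuan proved that every infinite run of their inertial subgradient extragradient method converges strongly to the minimum-norm solution of a solvable equilibrium problem in a real Hilbert space. The bifunction is assumed to be pseudomonotone, of Lipschitz type, sequentially weakly upper semicontinuous in its first argument, and convex and lower semicontinuous in its second. We give a short, self-contained proof under the same hypotheses. It rests on one recursion, whose remainder cannot exceed a fixed positive number infinitely often without producing a solution of less than minimal norm. No preliminary bound on the iterates, no lemma of Maingé or Saejung–Yotkaew type, and no convexity of the solution set is needed.

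**Keywords:** Equilibrium problem, pseudomonotone bifunction, subgradient extragradient method, inertial algorithm, strong convergence.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\times H\to\mathbb R$ satisfies $f(x,x)=0$ on $C$. We consider the equilibrium problem (**EP**) of [4, 14]:

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C. \tag{1}$$

Its set of solutions is written $EP(f,C)$.

Quoc et al. [15] studied the extragradient method for (1), which solves two proximal subproblems over $C$ per iteration. For variational inequalities, Censor et al. [5] showed that a half-space can replace $C$ in the second subproblem. Hieu [7] used such a half-space for (1) and obtained strong convergence through the anchoring of Halpern [6]. Thang and Tuan [17] combined a half-space and an anchor at the origin with inertia and the adaptive step sizes of Yang [19]. Their main result [17, Theorem 3.1] is strong convergence to the solution $u$ of least norm.

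Results of this kind are usually derived from a recursion

$$\|x_{n+1}-u\|^2\le(1-\alpha_n)\|x_n-u\|^2+\alpha_nb_n .$$

In [17], the iterates are first shown to be bounded. One inequality is then derived for the residuals and another for the recursion. The lemma of Saejung and Yotkaew [16] links the two, and $b_n$ is estimated by the variational characterization of the projection onto $EP(f,C)$.

General theorems on Halpern iterations, such as those of Aoyama et al. [1] and Khatibzadeh and Mohebbi [9], organize this work more economically. The shortest such argument known to us is that of [9, Theorem 2.3], which has a fixed anchor and no inertia. These proofs still need a bound on the iterates and a lemma on non-monotone real sequences, of the type found in [12, 16]. The recent finite-dimensional analysis of Barros et al. [2] also introduces a lemma of this type. This suggests a question:

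*Can the remainder $b_n$ be chosen so that $\limsup_{n\to\infty} b_n\le0$ follows directly, before anything is known about the behaviour of the iterates?*

We show that it can. Our remainder contains two nonpositive terms. Along any subsequence on which it is positive, one term forces boundedness and the other forces the residuals to vanish.

The ingredients have precedents. The convexity identity for the squared norm is used in [9] to obtain a remainder made of squared distances. As far as we recall, keeping a residual divided by $\alpha_n$ in the remainder goes back to Maingé and Măruşter [13] and Yao et al. [20], where it accompanies an inner product and follows a boundedness step. Treating small errors as a convergent anchor is also familiar; see [8] for variable anchors. For a continuous-time minimization problem, Li et al. [11, proof of Theorem 3.3] reach a similar contradiction with minimality of the norm, after first proving that the objective values converge. Our contribution is to combine these devices so that the boundedness step and the sequence lemma both become unnecessary.

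Sect. 2 contains the definitions and one elementary inequality. Sect. 3 states the algorithm and proves the theorem, and Sect. 4 concludes. Since the algorithm is unchanged, we refer to [17] for numerical experiments.

## 2 Preliminaries

**Definition 2.1.** The bifunction $f$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Definition 2.2.** The bifunction $f$ is *of Lipschitz type on $H$*, with constants $c_1,c_2>0$, if

$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in H.$$

We write $\rightharpoonup$ for weak convergence, $\partial$ for the convex subdifferential, and $N_C(x)=\{q\in H:\langle q,y-x\rangle\le0\ \forall y\in C\}$ for the normal cone at $x\in C$.

We use three textbook facts [3]: bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. We also use the identity

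$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2\qquad(a,b\in H,\ t\in\mathbb R), \tag{2}$$

and its standard consequence below.

**Lemma 2.1.** *Let $g:H\to\mathbb R$ be convex, let $w\in H$, and let $p$ minimize $\varphi=g+\|\cdot-w\|^2$ over a convex set $K$. Then $\varphi(p)+\|p-y\|^2\le\varphi(y)$ for all $y\in K$.*

*Proof:* For $t\in(0,1)$, convexity of $g$ and (2) give

$$\varphi(p)\le\varphi((1-t)p+ty)\le(1-t)\varphi(p)+t\varphi(y)-t(1-t)\|p-y\|^2 .$$

Subtract $(1-t)\varphi(p)$, divide by $t$, and let $t\downarrow0$. ∎

## 3 Main results

We first recall the method of [17].

**Algorithm 3.1.**

**Initialization:** Take $x_0,x_1\in H$, $\theta>0$, $\tau_1>0$ and $\mu\in(0,1)$. Take sequences $\lambda_n\ge0$, $\epsilon_n>0$ and $\alpha_n\in(0,1)$ with

$$\sum_{n=1}^\infty\lambda_n<\infty,\qquad \alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\frac{\epsilon_n}{\alpha_n}\to0 .$$

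**Iterative Steps:** For $n=1,2,\dots$, do the following.

**Step 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Step 2.** Put

$$w_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\qquad y_n=\operatorname*{argmin}_{y\in C}\Big\{\tau_nf(w_n,y)+\tfrac12\|y-w_n\|^2\Big\}.$$

**Step 3.** Pick $v_n\in\partial f(w_n,\cdot)(y_n)$ with $q_n:=w_n-\tau_nv_n-y_n\in N_C(y_n)$, and put

$$T_n=\{z\in H:\langle q_n,z-y_n\rangle\le0\},\qquad x_{n+1}=\operatorname*{argmin}_{y\in T_n}\Big\{\tau_nf(y_n,y)+\tfrac12\|y-w_n\|^2\Big\}.$$

With the abbreviations

$$D_n=\|w_n-y_n\|^2+\|x_{n+1}-y_n\|^2,\qquad\Delta_n=f(w_n,x_{n+1})-f(w_n,y_n)-f(y_n,x_{n+1}),$$

the next step size is

$$\tau_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu D_n}{2\Delta_n},\ \tau_n+\lambda_n\Big\}&\text{if }\Delta_n>0,\\[2mm]\tau_n+\lambda_n&\text{otherwise.}\end{cases}$$

The hypotheses on the bifunction are those of [17].

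**Condition 3.1.**

(A1) $f$ is pseudomonotone on $C$.

(A2) $f$ is of Lipschitz type on $H$, with constants $c_1,c_2$.

(A3) If $z_n,z,y\in C$ and $z_n\rightharpoonup z$, then $\limsup_{n\to\infty}f(z_n,y)\le f(z,y)$.

(A4) For each $x\in H$, the function $f(x,\cdot)$ is convex and lower semicontinuous on $H$.

(A5) The interior of $C$ is nonempty, or each $f(x,\cdot)$ has a point of continuity in $C$.

**Remark 3.1.** Lower semicontinuity and (A5) serve only to make the steps executable. Each subproblem minimizes a lower semicontinuous, strongly convex function over a nonempty closed convex set, so it has a unique solution. By the subdifferential sum rule [3], optimality of $y_n$ reads $0\in\tau_n\partial f(w_n,\cdot)(y_n)+y_n-w_n+N_C(y_n)$, which supplies $v_n$.

**Remark 3.2.** In [17] the algorithm halts when $y_n=w_n$, and the convergence theorem concerns infinite runs. We never use $y_n\ne w_n$, so we have omitted this test. Every infinite run of the original algorithm is therefore covered.

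The next lemma is the usual extragradient estimate, in the tradition of [10, 15], together with the step-size argument of [19]. We keep the term $f(y_n,y)$, so that one inequality gives descent and also identifies weak limits.

**Lemma 3.1.** *Under Condition 3.1, $\{\tau_n\}$ has a positive limit. Moreover, with $\kappa=(1-\mu)/2$, there is $n_0$ such that*

$$\|x_{n+1}-y\|^2+\kappa D_n\le\|w_n-y\|^2+2\tau_nf(y_n,y)\qquad\forall y\in C,\ n\ge n_0. \tag{3}$$

*Proof:* Let $c=\max\{c_1,c_2\}$. By (A2) we have $\Delta_n\le cD_n$, so

$$\min\{\tau_n,\mu/(2c)\}\le\tau_{n+1}\le\tau_n+\lambda_n .$$

Thus $\tau_n\ge\min\{\tau_1,\mu/(2c)\}$, and $\tau_n+\sum_{k\ge n}\lambda_k$ is nonincreasing. Hence $\{\tau_n\}$ has a positive limit. The step-size rule gives $2\tau_{n+1}\Delta_n\le\mu D_n$ in both of its cases. Since $\mu\tau_n/\tau_{n+1}\to\mu<1-\kappa$, there is $n_0$ with

$$2\tau_n\Delta_n\le(1-\kappa)D_n\qquad\forall n\ge n_0. \tag{4}$$

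Let $y\in C$. Then $y\in T_n$ because $q_n\in N_C(y_n)$, and Lemma 2.1 yields

$$2\tau_nf(y_n,x_{n+1})+\|x_{n+1}-w_n\|^2+\|x_{n+1}-y\|^2\le2\tau_nf(y_n,y)+\|w_n-y\|^2 .$$

Using first $x_{n+1}\in T_n$ and then $v_n\in\partial f(w_n,\cdot)(y_n)$, we also have

$$\begin{aligned}D_n-\|x_{n+1}-w_n\|^2&=2\langle w_n-y_n,x_{n+1}-y_n\rangle\\&\le2\tau_n\langle v_n,x_{n+1}-y_n\rangle\le2\tau_n\big(f(w_n,x_{n+1})-f(w_n,y_n)\big).\end{aligned}$$

The sum of these two inequalities and (4) is (3). ∎

**Theorem 3.1.** ([17, Theorem 3.1]) *Suppose that Condition 3.1 holds and $EP(f,C)\neq\emptyset$. Then every sequence $\{x_n\}$ produced by Algorithm 3.1 converges in norm to a point $u\in EP(f,C)$ with $\|u\|=\min\{\|z\|:z\in EP(f,C)\}$.*

*Proof:* By (A3), $EP(f,C)$ is sequentially weakly closed. It therefore has an element $u$ of least norm, namely a weak cluster point of a norm-minimizing sequence. Put

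$$e_n=\frac{(1-\alpha_n)\theta_n}{\alpha_n}(x_n-x_{n-1}),\qquad b_n=\|u-e_n\|^2-\|w_n-e_n\|^2-\frac{\kappa D_n}{\alpha_n}.$$

Then $w_n=(1-\alpha_n)x_n+\alpha_ne_n$ and $\|e_n\|\le\epsilon_n/\alpha_n\to0$.

**Claim 1.** For $n\ge n_0$,

$$\|x_{n+1}-u\|^2\le(1-\alpha_n)\|x_n-u\|^2+\alpha_nb_n. \tag{5}$$

Since $y_n\in C$, we have $f(u,y_n)\ge0$, so $f(y_n,u)\le0$ by (A1). Now (3) and (2) give

$$\begin{aligned}\|x_{n+1}-u\|^2+\kappa D_n&\le\|w_n-u\|^2\\&=(1-\alpha_n)\|x_n-u\|^2+\alpha_n\big(\|u-e_n\|^2-(1-\alpha_n)\|x_n-e_n\|^2\big).\end{aligned}$$

This implies (5), because $\|w_n-e_n\|^2=(1-\alpha_n)^2\|x_n-e_n\|^2\le(1-\alpha_n)\|x_n-e_n\|^2$.

**Claim 2.** For each $\delta>0$, we have $b_n\le\delta$ for all large $n$.

Otherwise, along a subsequence,

$$\|w_n-e_n\|^2+\frac{\kappa D_n}{\alpha_n}<\|u-e_n\|^2-\delta. \tag{6}$$

All limits in the proof of this claim are taken along that subsequence. The right side of (6) tends to $\|u\|^2-\delta$, so the points $w_n$ in (6) are bounded and $D_n=O(\alpha_n)\to0$. After a further extraction, $w_n\rightharpoonup z$ for some $z\in H$, and (6) gives

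$$\|z\|^2\le\|u\|^2-\delta .$$

Since $D_n\to0$, both $y_n-w_n$ and $x_{n+1}-w_n$ tend to $0$ in norm. In particular $y_n\rightharpoonup z$, so $z\in C$. For each $y\in C$, (3) gives

$$2\tau_nf(y_n,y)\ge\|x_{n+1}-y\|^2-\|w_n-y\|^2\to0 .$$

As $\tau_n$ has a positive limit, (A3) yields $f(z,y)\ge0$. Thus $z$ is a solution of smaller norm than $u$, a contradiction.

**Claim 3.** $x_n\to u$.

Fix $\delta>0$. By Claims 1 and 2, there is $N$ such that, for all $n\ge N$,

$$\|x_{n+1}-u\|^2-\delta\le(1-\alpha_n)\big(\|x_n-u\|^2-\delta\big)\le\dots\le\big(\|x_N-u\|^2-\delta\big)\prod_{k=N}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_{n\to\infty}\|x_n-u\|^2\le\delta$. Since $\delta>0$ was arbitrary, the theorem follows. ∎

**Remark 3.3.** The proof applies to any solution $u$ of least norm, so it also shows that this solution is unique.

## 4 Conclusions

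We have proved the theorem of Thang and Tuan with its original hypotheses and parameter ranges. The convergence argument quotes only the three facts about weak convergence listed in Sect. 2. The single inequality (6) does the work of the boundedness step, the separate residual estimate and the Saejung–Yotkaew lemma in [17]. The estimate of $\|x_{n+1}-x_n\|$, the convexity of $EP(f,C)$ and the variational characterization of its minimum-norm point are not used.
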